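\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\XCal}{\mathcal{X}}
\newcommand{\YCal}{\mathcal{Y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{asp}{Assumption}[section]

\title{Feasibility of Transfer Learning: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning adapts a pretrained model to a new task by transforming its inputs and outputs. The feasibility theorem of Cao, Gu and Guo states that an optimal pair of transformations exists for a proper loss under two compactness conditions. This paper proves the theorem in one paragraph, by applying Fatou's lemma to a minimizing sequence. The proof needs neither the auxiliary optimization problem of the original argument nor the continuity of its objective. An example shows that this continuity can fail under the hypotheses of the theorem. The same proof also gives feasibility under weaker hypotheses.
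\end{abstract}

\section{Introduction}

A model trained on a source task can be reused on a target task by placing one map in front of it and another behind it. Cao, Gu and Guo \cite{CGG} call these maps the input and output transports, and treat their choice as an optimization problem. Their main result, \cite[Theorem 3.1]{CGG}, says that the problem is feasible, meaning that its infimum is attained. An earlier version, with its details deferred to an appendix, is due to Cao, Gu, Guo and Rosenbaum \cite[Theorem 2.1]{CGGR1}.

This framework has since been used to study transfer risk in \cite{CGGR2} and sample complexity in \cite{CGTW}; a related model with unpaired target data is studied in \cite{Kim}. The existence result in \cite[Lemma II.2]{CGTW} has a one-line proof, but it is a different statement. It concerns the quadratic loss and assumes that the target regression function already factors through the pretrained model.

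The simplest argument for the feasibility theorem that we know of is the one in \cite{CGG}, and our comparison is with that text. It has five steps:
\begin{enumerate}
\item[(a)] choose the input transport pointwise, for each output transport;
\item[(b)] define a reduced loss functional on an auxiliary set of functions;
\item[(c)] assert that this functional is continuous for uniform convergence;
\item[(d)] minimize it by the extreme value theorem;
\item[(e)] lift the minimizer to a pair of transports, and compare that pair with every other pair.
\end{enumerate}

\paragraph{Our work.}
This paper keeps step (a), which is taken from \cite{CGG}, and replaces steps (b)--(e) by one subsequence and one inequality. The argument stays within the original problem: it evaluates the loss only at models given by admissible pairs. No hypothesis is added. Removing step (c) also closes a gap, because that step is false in the stated generality.

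The tools are classical. Combining a minimizing sequence with Fatou's lemma is the direct method of the calculus of variations (see \cite{Dac}), and pointwise minimization of a conditional loss is the usual construction of Bayes procedures (see \cite{BP}). The contribution is to show that these suffice here.

\section{Mathematical framework of transfer learning}

This section recalls the part of the framework of \cite{CGG} that enters the theorem.

\paragraph{Target task $T$.}
The input and output spaces $\XCal_T$ and $\YCal_T$ are Banach spaces, and the data form a random pair $(X_T,Y_T)$ in $\XCal_T\times\YCal_T$. A function $L_T:\YCal_T\times\YCal_T\to\R$ defines the loss
\[
\LL_T(f)=\E[L_T(Y_T,f(X_T))]
\]
on a set $A_T$ of models $f:\XCal_T\to\YCal_T$.

\paragraph{Source task $S$.}
The source task matters only through its pretrained model $f_S^*:\XCal_S\to\YCal_S$, a map between two further Banach spaces.

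\paragraph{Transfer learning procedure.}
Let $\T^X$ be a nonempty set of input transports $U:\XCal_T\to\XCal_S$, and let $\T^Y$ be a nonempty set of output transports $V:\XCal_T\times\YCal_S\to\YCal_T$. (In \cite{CGG}, $U$ and $V$ are written $T^X$ and $T^Y$.) A pair $(U,V)$ gives the model
\[
f_{U,V}(x)=V\bigl(x,f_S^*(U(x))\bigr).
\]
The framework requires every such model to lie in $A_T$, so its loss is defined.

\begin{defn}[Transfer learning]
The transfer learning problem is
\begin{equation}\label{eq:tl}
\min_{U\in\T^X,\;V\in\T^Y}\LL_T(f_{U,V}).
\end{equation}
\end{defn}

\section{Feasibility of Transfer Learning by the Direct Method}

\subsection{The feasibility theorem}

We first state the hypotheses of \cite{CGG}, writing $\ell$ for the function denoted there by $\tilde L_T$.

\begin{defn}[Proper loss function]\label{def:proper}
The loss $\LL_T$ is \emph{proper} if $L_T$ is bounded below by some $m\in\R$ and the conditional loss of a prediction $Y'$,
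\[
\ell(y)=\E[L_T(Y_T,Y')\mid Y'=y],
\]
is a continuous function $\ell:\YCal_T\to\R$. Here $Y'=f(X_T)$, and the same $\ell$ serves for all $f\in A_T$.
\end{defn}

By the tower property, a proper loss satisfies
\begin{equation}\label{eq:tower}
\LL_T(f)=\E[\ell(f(X_T))]\quad\text{and}\quad \ell(f(X_T))\ge m\ \text{ a.s.},\qquad f\in A_T.
\end{equation}
The value $\LL_T(f)=+\infty$ is allowed. As in \cite[Section 3.1]{CGG}, we now take $\T^X$ to be the set of all maps $\XCal_T\to\XCal_S$.

\begin{asp}\label{asp:A}\leavevmode
\begin{enumerate}
\item The loss $\LL_T$ is proper.
\item The set $K=f_S^*(\XCal_S)$ is compact.
\item Each $V\in\T^Y$ is continuous in its second argument, and
\[
\tilde\T^Y=\Bigl\{g:\XCal_T\to\YCal_T \Bigm| \exists V\in\T^Y\ \forall x\in\XCal_T:\ \ell(g(x))=\inf_{y\in K}\ell(V(x,y))\Bigr\}
\]
is compact in the space of all maps $\XCal_T\to\YCal_T$ under uniform convergence.
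\end{enumerate}
\end{asp}

Uniform convergence is metrized by $\min\{1,\|f-g\|_\infty\}$, so $\tilde\T^Y$ is sequentially compact.

Two points of notation in \cite{CGG} have been read as the proof there uses them. First, the definition of properness leaves $Y'$ unspecified, while the proof uses the identity in \eqref{eq:tower} with one function for all models. Section \ref{sec:disc} shows that the theorem needs this reading. Second, continuity of the output transports is written as $\T^Y\subset\mathcal C(\XCal_T;\YCal_T)$, although they have two arguments. We assume only the continuity of $V(x,\cdot)$, which is what that proof invokes.

\begin{thm}[{\cite[Theorem 3.1]{CGG}}]\label{thm:main}
Under Assumption \ref{asp:A}, some pair in $\T^X\times\T^Y$ attains the minimum in \eqref{eq:tl}.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $V\in\T^Y$ and $x\in\XCal_T$, the continuous function $\ell(V(x,\cdot))$ has a minimizer in the compact set $K$; write one as $f_S^*(U_V(x))$, and put $g_V=f_{U_V,V}\in\tilde\T^Y$. Since $\ell\circ g_V\le\ell\circ f_{U,V}$ for every $U$, \eqref{eq:tower} gives a sequence $V_n$ such that $\LL_T(g_{V_n})$ tends to the infimum $I$ of \eqref{eq:tl}. Along a subsequence, $g_{V_n}$ converges to some $g\in\tilde\T^Y$, and membership in $\tilde\T^Y$ means that $\ell\circ g=\ell\circ g_{V^*}$ for some $V^*\in\T^Y$. By \eqref{eq:tower}, the continuity of $\ell$ and Fatou's lemma,
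\[
\LL_T(g_{V^*})=\E\Bigl[\lim_n\ell(g_{V_n}(X_T))\Bigr]\le\lim_n\LL_T(g_{V_n})=I,
\]
so $(U_{V^*},V^*)$ is optimal.
\end{proof}

\subsection{Discussion}\label{sec:disc}

The proof above uses nothing from this subsection. We give two examples that clarify its relation to \cite{CGG}, and then two extensions.

\paragraph{Feasibility without continuity of the reduced loss.}
Step (c) asserts that $g\mapsto\E[\ell(g(X_T))]$ is continuous on $\tilde\T^Y$. However, $\ell$ need not be uniformly continuous, and the function space in \cite{CGG} contains all maps, including unbounded ones.

For a counterexample, take $\XCal_T=\YCal_T=\XCal_S=\R$, $\YCal_S=\R^2$, $f_S^*\equiv0$, $Y_T=0$ and $L_T(u,y)=e^{y^3}$. The loss is proper, with $\ell(y)=e^{y^3}$. Let $\mathbb P(X_T=k)=ce^{-k^3-k}$ for integers $k\ge1$, where $c$ is the normalizing constant. Put
\[
h_0(x)=x,\qquad h_n(x)=x+\tfrac1n\max\{0,1-|x-n|\}\quad(n\ge1).
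\]
Let $A_T=\{h_n:n\ge0\}$, and let $\T^Y$ consist of the maps $(x,y)\mapsto h_n(x)$. As $\ell$ is injective, $\tilde\T^Y=\{h_n:n\ge0\}$. This set is compact because $\|h_n-h_0\|_\infty=1/n$, so Assumption \ref{asp:A} holds. Yet
\[
\LL_T(h_0)=c\sum_{k\ge1}e^{-k}<\infty,\qquad
\LL_T(h_n)\ge ce^{(n+1/n)^3-n^3-n}\ge ce^{2n}\longrightarrow\infty .
\]
The original argument can be repaired by proving lower semicontinuity in step (c). That repair adds an application of Fatou's lemma, which, as the proof above shows, already finishes the original problem.

\paragraph{Feasibility and the meaning of properness.}
The theorem is false if $\ell$ comes from one unrelated variable $Y'$, or if $\ell$ may change with the model. Let all four spaces be $\R$, let $X_T=Y_T$ be uniform on $\{-1,1\}$, and take
\[
L_T(u,y)=(u-y)^2,\qquad f_S^*(s)=\tfrac12\sin s,\qquad \T^Y=\{(x,y)\mapsto ay:1\le a<2\}.
\]
Let $A_T$ be the set of models $f_{U,V}$. The least loss for a given $a$ is $(1-a/2)^2$, so the infimum $0$ is not attained.

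If $Y'$ is a Gaussian variable independent of $Y_T$, then $\ell(y)=1+y^2$, and $\tilde\T^Y=\{0\}$ is compact. If instead $Y'=f(X_T)$ for any one $f\in A_T$, then $\ell$ is prescribed only at the points $f(\pm1)$, where it is positive. It therefore has a continuous nonnegative version with exactly one zero $z$, located in $[-\frac12,\frac12]$. For this version $\tilde\T^Y$ contains only the constant function $z$, and is again compact. Under either weaker reading, the hypotheses hold and the conclusion fails.

\paragraph{Feasibility with an input-dependent conditional loss.}
In supervised learning it is more natural to condition on the input and use $\ell(x,y)=\E[L_T(Y_T,y)\mid X_T=x]$. The proof covers this case too, and it needs only pointwise convergence.

\begin{coro}\label{cor:x}
Let $\ell:\XCal_T\times\YCal_T\to\R$ be bounded below and lower semicontinuous in its second argument, with $\LL_T(f)=\E[\ell(X_T,f(X_T))]$ for all $f\in A_T$. Suppose that $K$ is compact and that each $V\in\T^Y$ is continuous in its second argument. Define $\tilde\T^Y$ using $\ell(x,\cdot)$ at the input $x$. If $\tilde\T^Y$ is sequentially compact under pointwise convergence, then the minimum in \eqref{eq:tl} is attained.
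\end{coro}

\begin{proof}[Proof of Corollary \ref{cor:x}]
A lower semicontinuous function attains its minimum on $K$, so $U_V$, $g_V$, $V_n$, $g$ and $V^*$ can be chosen as before. For each $x$,
\[
\ell(x,g_{V^*}(x))=\ell(x,g(x))\le\liminf_n\ell(x,g_{V_n}(x)).
\]
Fatou's lemma gives $\LL_T(g_{V^*})\le I$.
\end{proof}

\paragraph{Feasibility with measurable input transports.}
The framework of \cite{CGG} admits every input transport and presupposes that the resulting losses are defined. Theorem \ref{thm:main} therefore requires no measurable selection. If one prefers to admit only measurable transports, only the choice of $U_V$ needs attention.

\begin{coro}\label{cor:meas}
Suppose that the probability space is complete, $\XCal_T$ and $\XCal_S$ are separable, $f_S^*$ is Borel, and each $V\in\T^Y$ is jointly continuous. Then Theorem \ref{thm:main} also holds when $\T^X$ is the set of universally measurable maps $\XCal_T\to\XCal_S$.
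\end{coro}

\begin{proof}[Proof of Corollary \ref{cor:meas}]
We use the Jankov--von Neumann theorem in the following form \cite[Theorems 18.1 and 21.10]{Kec}: if $P$ and $Q$ are Polish spaces and a Borel set $B\subset P\times Q$ projects onto $P$, then $B$ contains the graph of a universally measurable map $P\to Q$.

Fix $V\in\T^Y$. The function $v(x)=\min_{y\in K}\ell(V(x,y))$ is an infimum of continuous functions, so it is upper semicontinuous. Hence
\[
B=\{(x,s)\in\XCal_T\times\XCal_S:\ \ell(V(x,f_S^*(s)))=v(x)\}
\]
is Borel, and it projects onto $\XCal_T$. Choose a universally measurable $U_V$ whose graph lies in $B$. The rest of the proof of Theorem \ref{thm:main} is unchanged.
\end{proof}

\section{Conclusion}

The feasibility theorem of Cao, Gu and Guo follows from their pointwise choice of the input transport, one convergent subsequence and Fatou's lemma. Continuity of the reduced loss is unnecessary and can fail. The same argument allows pointwise compactness, semicontinuous conditional losses and dependence on the input.

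\end{document}
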